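\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\spn}{\operatorname{span}}

\title{On the Injectivity of Deep Random ReLU\\ Networks with Constant Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
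One ReLU layer with Gaussian weights is injective once its width is a large enough multiple of the input dimension $r$. For $L$ layers, the known sufficient width is of order $rL\log L$, which leaves open whether the width has to grow with the depth at all. We show that it does not. There is an absolute constant $C$ such that Gaussian networks of width $h\ge Cr$ are injective with high probability up to depth $2^{h-\Theta(r\log(h/r))}$, and this range of depths is sharp. The proof uses a chain rule for solid angles that keeps the dimension factor from multiplying across layers. It also shows that the typical number of linear regions is $(h/r)^{O(r)}$ throughout this range, whereas the mean number of activation patterns grows like $L^{r-1}$. We compare these results with earlier bounds and obtain a depth-independent measurement bound for compressed sensing with a random generator.
\end{abstract}

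\section{Introduction}

Deep networks are widely used to map a few latent variables to a high dimensional signal, for instance as priors in inverse problems \cite{bora}. Such a model identifies its latent variables only if the network is injective. This is delicate for ReLU networks, since every layer erases about half of its coordinates \cite{bruna}. The basic test case is a network with independent Gaussian weights, which is also the standard initialization.

For one layer the answer is governed by the expansion $h/r$, the ratio of the width to the input dimension. Puthawala et al.\ \cite{puthawala} showed that an expansion of $2$ is necessary for any weights and that a constant expansion suffices for Gaussian weights. Maillard et al.\ \cite{maillard} related the threshold to the spherical perceptron, bounded it by about $7.65$, and predicted that it is close to $6.698$.

Depth is less well understood. Applying the one-layer result repeatedly requires a width exponential in the depth $L$. Paleka \cite{paleka} used a count of linear regions to show that an expansion of order $L\log L$ is enough. To our knowledge this is the best published dependence on $L$. Recovery guarantees for generators with non-expanding layers also assume widths that grow with the depth \cite{joshi,cocola}. On the other hand, Stojnic \cite{stojnic} numerically evaluated upper bounds for the first few layers, and observed that the additional expansion needed per layer falls quickly. This raises the question that we settle here: \emph{does one constant expansion suffice for all depths?}

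The obstacle is a dimension factor that is paid again at every layer. Pinto, Rangamani and Poggio \cite{pinto} met the same obstacle in generalization bounds. They write a piecewise linear network, at each input, as a product $\W_\ell\D_{\ell-1}\cdots\D_1\W_1$, whose rank is at most the smallest rank in the chain. They combine this with Maurer's chain rule \cite{maurer}, which unrolls into a direct term and a sum of disturbances, so that ranks do not multiply. Our argument for the range of a random network has a similar shape, with the input dimension as the bottleneck rank. The leading constant of Maurer's inequality compounds over the layers, whereas we prove a new chain rule with a leading factor below one.

\paragraph{Our contributions.} We prove that a Gaussian ReLU network of width $h\ge Cr$ is injective with high probability for every depth $L\ll 2^h(2r/eh)^{2r}$. It is non-injective with high probability for $L\gg 2^h(r/h)^{r-1}$. In the injective range the number of linear regions is typically $(h/r)^{O(r)}$. This removes the depth from the bound of order $(ChL/r)^r$ that Hanin and Rolnick \cite{hanin} obtained for the mean in a related model. Along the way we obtain an explicit bound, by which an expansion of $40$ is enough for a million layers when $r$ is large.

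\paragraph{Outline.} Section \ref{sec:prelim} fixes the model and reduces injectivity to counting active neurons. Section \ref{sec:angles} explains why region counts lose a factor of depth and introduces the quantities that replace them. Section \ref{sec:main} contains the chain rule and the main theorem. Section \ref{sec:discussion} gives comparisons and consequences, and section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The model.} Throughout, $r\ge2$ and $h\ge16r$. The matrices $\W_1\in\R^{h\times r}$ and $\W_2,\W_3,\ldots\in\R^{h\times h}$ have independent $\mathcal N(0,1)$ entries. With $\phi(t)=\max(t,0)$ acting on each coordinate, put
\[
f_0(\x)=\x\in\R^r,\qquad f_\ell(\x)=\phi(\W_\ell f_{\ell-1}(\x)).
\]
By homogeneity the variance of the weights is irrelevant. A neuron is \emph{active} at $\x$ if its pre-activation is positive, and \emph{vanishes} at $\x$ if its pre-activation is zero. We write $\F_\ell$ for the $\sigma$-field of the first $\ell$ layers, $\Bin(n)$ for a binomial variable with parameters $n$ and $1/2$, and
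\[
p_k=\Prob(\Bin(h)<k).
\]
The \emph{direction} of $\y\neq0$ is $\y/\|\y\|$. Let $\uu_\ell$ be the direction of $f_\ell(\mathbf e_1)$, or any fixed unit vector if $f_\ell(\mathbf e_1)=0$.

\paragraph{Gaussian tools.} We use the following standard facts \cite{blm,vershynin}. If $\gamma$ is a standard Gaussian vector and $F$ is $b$-Lipschitz, then
\begin{equation}\label{eq:conc}
\E e^{t(F(\gamma)-\E F(\gamma))}\le e^{t^2b^2/2}\qquad(t\in\R).
\end{equation}
Each weight matrix satisfies $\|\W_\ell\|_2\le3\sqrt h$ with probability at least $1-e^{-h/2}$.

Let $\chi_s$ be the norm of a standard Gaussian vector in $\R^s$ and let $a_s=\E\chi_s=\sqrt2\,\Gamma(\frac{s+1}2)/\Gamma(\frac s2)$. For $0\le k<s\le h$,
\begin{equation}\label{eq:chi}
a_s\ge\sqrt{s/2},\qquad a_s-a_{s-k}\ge\frac{k\,a_s}{2s}\ge\frac{k}{3\sqrt h}.
\end{equation}
The first bound follows from $\chi_s\ge s^{-1/2}\sum_i|\gamma_i|$. For the second, deleting $k$ coordinates lowers the norm by at least $(\gamma_1^2+\dots+\gamma_k^2)/(2\chi_s)$, and this has mean $ka_s/(2s)$ by symmetry.

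\paragraph{Cells and injectivity.} The \emph{pattern} of $\x$ at depth $\ell\ge1$ lists the signs, in $\{-,0,+\}$, of all pre-activations in the first $\ell$ layers. A \emph{cell} of depth $\ell$ is a nonempty set consisting of all nonzero inputs with a given pattern. The only cell of depth $0$ is $\R^r$. Each cell $Q$ of depth $\ell\ge1$ lies in one cell of depth $\ell-1$, its \emph{parent}. Almost surely every cell is a convex cone that is open in its span. On the closure of $Q$ the network equals the linear map
\[
\A_Q=\D_\ell\W_\ell\cdots\D_1\W_1,
\]
where the diagonal matrix $\D_i$ selects the active neurons of layer $i$. One-dimensional cells are called \emph{rays}. Let $N_\ell$ be the number of cells of depth $\ell$. It bounds the number of linear regions, and the range of $f_\ell$ lies in $N_\ell$ subspaces of dimension at most $r$.

Fix a threshold $q\ge2r$. We will use $q=2r$ and $q=h/4$. A cell is \emph{regular} if its pattern has at least $q$ active neurons in every layer. The cell of depth $0$ is regular. The next lemma collects general position arguments of the kind used in \cite{hanin,paleka}. It is proved in appendix \ref{app:cells}.

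\begin{lemma}[Cells in general position]\label{lm:cells}
Almost surely, the following hold for all $\ell\ge1$.
\begin{enumerate}
\item[(i)] If $Q$ is regular, then $\A_Q$ is injective on $\spn Q$.
\item[(ii)] Let $Q$ be a cell of depth $\ell$ with regular parent $P$. Let $J$ be the set of neurons of layer $\ell$ that vanish on $Q$, and $\W_J$ the corresponding rows of $\W_\ell$. Then $\spn Q=\spn P\cap\ker(\W_J\A_P)$ and $\dim Q=\dim P-|J|$.
\item[(iii)] Suppose that all cells of depth $\ell-1$ are regular, and let $Q$ have depth $\ell$. Then $\overline Q$ contains no line, and every nonzero point of $\overline Q\setminus Q$ lies in a cell of smaller dimension. The pattern of $Q$ becomes that of a ray when suitable signs are replaced by zeros. Moreover, $N_\ell$ is at most $3^{r-1}$ times the number of rays.
\item[(iv)] If all cells of depth $\ell$ are regular, then $f_\ell$ is injective.
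\end{enumerate}
\end{lemma}

\section{Solid Angles for Depth-Independent Bounds}\label{sec:angles}

\paragraph{Bounds from counting regions.} By Lemma \ref{lm:cells}(iv), it suffices that every nonzero input activates $2r$ neurons in every layer. For one Gaussian layer and one fixed $r$-dimensional subspace, this fails with probability at most $2^{-h}(h/r)^{O(r)}$. A union bound over the regions therefore works as long as the logarithm of their number is small compared with $h$. Each layer can multiply this number by about $(eh/r)^r$, which leads to the condition $h\gtrsim rL\log(h/r)$.

\paragraph{Why averaging is not enough.} One may replace the worst case count by its mean. Proposition \ref{prop:log} below shows that this reduces the expansion to order $\log L$. It also shows that the mean number of rays is essentially $2\binom{hL}{r-1}$, the same as for a single layer containing all the neurons. The mean thus grows with $L$, and a depth-independent bound must discard the rare networks that dominate it.

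\paragraph{A suitable measure of complexity.} A small cell is unlikely to be cut by the next layer, so we weight each cell by the size of its image. The \emph{solid angle} $\omega(K)$ of a convex cone $K$ is its standard Gaussian measure within $\spn K$. A half-line has $\omega=1/2$, and a planar cone of angle $\vartheta$ has $\omega=\vartheta/2\pi$. Define
\begin{equation}\label{eq:V}
V_k(\ell)=\sum_{\substack{Q\text{ regular of depth }\ell\\ \dim Q=k+1}}\omega(f_\ell(Q)).
\end{equation}
Let $V_{k,j}(\ell)$ be the part of this sum coming from cells whose parent has dimension $k+j+1$, so that $V_k=\sum_{j\ge0}V_{k,j}$. The term $j=0$ is the direct contribution of the previous layer. The terms $j\ge1$ are the disturbances created by new cuts. At depth $0$ we have $V_{r-1}(0)=1$ and all other $V_k(0)$ are zero. When all cells of depth $\ell\ge1$ are regular, Lemma \ref{lm:cells}(iii) gives
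\begin{equation}\label{eq:NV}
N_\ell\le2\cdot3^{r-1}V_0(\ell).
\end{equation}

\section{Injectivity Bound for Deep Random Networks}\label{sec:main}

Every disturbance lowers the dimension, so a term of the unrolled recursion contains at most $r-1$ of them, whatever the depth. It remains to stop these terms from adding up over the layers. We show that solid angles decay when the range has small angular diameter, which keeps the number of cells small. Conversely, a range with few cells has small diameter a fixed number of layers later. The two statements sustain each other by induction.

\subsection{A chain rule for solid angles}

Call layer $\ell$ \emph{collapsed} if the direction of every nonzero point in the range of $f_\ell$ is within distance $1/40$ of $\uu_\ell$. Let $\mu=\E\|\phi(\gamma)\|$ for a standard Gaussian $\gamma\in\R^h$, and put
\[
\xi_\ell=\frac{\|\phi(\W_\ell\uu_{\ell-1})\|-\mu}{30\sqrt h}.
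\]

\begin{theorem}[Chain rule for solid angles]\label{thm:chain}
Let $k,j\ge0$ with $k+j\le r-1$. For every $\ell\ge1$,
\begin{equation}\label{eq:chainA}
\E\bigl[V_{k,j}(\ell)\mid\F_{\ell-1}\bigr]=\binom hj\,\Prob\bigl(\Bin(h-j)\ge q\bigr)\,V_{k+j}(\ell-1).
\end{equation}
If $q=h/4$, then on the event that layer $\ell-1$ is collapsed,
\begin{equation}\label{eq:chainB}
\E\bigl[e^{k\xi_\ell}V_{k,j}(\ell)\mid\F_{\ell-1}\bigr]\le e^{-k^2/(400h)}\,2^j\binom hj\,V_{k+j}(\ell-1).
\end{equation}
\end{theorem}

By \eqref{eq:chainA}, the direct term is almost exactly preserved on average. It owes this to layers that shorten a vector and thereby magnify the angles around it. After a collapsed layer, all inputs are shortened by nearly the same amount. The single centered variable $\xi_\ell$ then accounts for this effect, and \eqref{eq:chainB} exposes the remaining decay. The rate $k^2/h$ is familiar from products of Gaussian matrices \cite{newman}. Identity \eqref{eq:chainA} is an exact spherical counterpart of the volume estimates in \cite{hanin,hjr}.

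\subsection{The Jacobian of one layer}

Let $\A$ be linear and injective on a subspace $E'$ of dimension $k+1$, and let $\det(\A|_{E'})$ be the factor by which it multiplies volume. For a cone $K$ spanning $E'$, computing the volume of $\{\y\in K:\|\A\y\|\le1\}$ in polar coordinates gives
\begin{equation}\label{eq:polar}
\omega(\A K)=\E_\x\left[\one_{\x\in K}\,\frac{\det(\A|_{E'})}{\|\A\x\|^{k+1}}\right],
\end{equation}
where $\x$ is uniform on the unit sphere of $E'$. We study this integrand for a random layer.

\begin{lemma}[Spherical Jacobian of a Gaussian layer]\label{lm:jac}
Fix a subspace $E'$ of dimension $k+1\le r$ and a unit vector $\x\in E'$. Let $\W'$ be a standard Gaussian matrix with at most $h$ rows. Let $\D$ select the positive entries of $\W'\x$, and let $s$ be their number. Put
\[
Z=\frac{\det(\D\W'|_{E'})}{\|\phi(\W'\x)\|^{k+1}}\quad\text{if }s\ge q,\qquad Z=0\quad\text{otherwise}.
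\]
Then $\E Z=\Prob(s\ge q)$. If $q=h/4$ and $\uu$ is a unit vector with $\|\uu-\x\|\le1/40$, then for all $\lambda\ge0$,
\begin{equation}\label{eq:jac}
\E\Bigl[Ze^{\lambda(\|\phi(\W'\uu)\|-\mu)}\Bigr]\le\exp\Bigl(-\frac{\lambda k}{3\sqrt h}+3\lambda^2+\frac{k^2}{400h}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the active set and suppose $s\ge q$. Complete $\x$ to an orthonormal basis of $E'$. The image of $\x$ under $\D\W'$ has norm $\chi_s$. The images of the other $k$ basis vectors are independent standard Gaussian vectors in $\R^s$. By Gram--Schmidt,
\[
Z=\chi_s^{-k}\,\chi_{s-1}\cdots\chi_{s-k},\qquad \chi_s=\|\phi(\W'\x)\|,
\]
with independent factors. The density of $\chi_s$ is proportional to $t^{s-1}e^{-t^2/2}$. Hence for $g\ge0$,
\[
\E[\chi_s^{-k}g(\chi_s)]=\frac{\Gamma(\frac{s-k}2)}{2^{k/2}\Gamma(\frac s2)}\,\E g(\chi_{s-k}).
\]
The prefactor is the reciprocal of $a_{s-1}\cdots a_{s-k}$. Therefore
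\begin{equation}\label{eq:tilt}
\E\bigl[Z\,g(\|\phi(\W'\x)\|)\mid s\bigr]=\E g(\chi_{s-k}),
\end{equation}
and $g=1$ proves the first claim.

Now let $q=h/4$, so that $s-2k\ge h/8$. Since $\E\chi_s^{-2k}=\prod_{i=1}^k(s-2i)^{-1}$,
\begin{equation}\label{eq:second}
\E[Z^2\mid s]=\prod_{i=1}^k\Bigl(1+\frac{i}{s-2i}\Bigr)\le e^{8k^2/h}.
\end{equation}
Write $Y=\|\phi(\W'\x)\|-\mu$ and $\Delta=\|\phi(\W'\uu)\|-\|\phi(\W'\x)\|$. For $t\ge0$, equations \eqref{eq:tilt}, \eqref{eq:conc} and \eqref{eq:chi} give
\[
\E[Ze^{tY}]\le e^{-tk/(3\sqrt h)+t^2/2}\;\E e^{t(a_s-\mu)},
\]
where $a_0=0$. We have $a_s-\mu=\E[Y\mid s]$ and $\E Y\le0$. By Jensen's inequality and \eqref{eq:conc}, the last expectation is at most $e^{t^2/2}$. Taking $t=2\lambda$,
\begin{equation}\label{eq:Y}
\E[Ze^{2\lambda Y}]\le\exp\Bigl(-\frac{2\lambda k}{3\sqrt h}+4\lambda^2\Bigr).
\end{equation}

For $\Delta$ we use a symmetrization due to Schechtman \cite{schechtman}. The vectors $\uu+\x$ and $\uu-\x$ are orthogonal, so $\W'(\uu+\x)$ is independent of $\W'(\uu-\x)=\|\uu-\x\|\gamma$. Given the former, $\Delta$ is an odd function of $\gamma$ with Lipschitz constant at most $\theta=1/40$. Thus $\E e^{t\Delta}\le e^{t^2\theta^2/2}$. H\"older's inequality with $\eta=\theta^2$, together with \eqref{eq:second}, yields
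\begin{equation}\label{eq:Delta}
\E[Ze^{2\lambda\Delta}]\le(\E Z)^{1-2\eta}(\E Z^2)^{\eta}\bigl(\E e^{2\lambda\Delta/\eta}\bigr)^{\eta}\le\exp\Bigl(\frac{k^2}{200h}+2\lambda^2\Bigr).
\end{equation}
The left side of \eqref{eq:jac} is $\E[Ze^{\lambda Y}e^{\lambda\Delta}]$. By Cauchy--Schwarz it is at most the geometric mean of \eqref{eq:Y} and \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
Condition on $\F_{\ell-1}$. Fix a regular cell $P$ of depth $\ell-1$ and dimension $k+j+1$, and a set $J$ of $j$ neurons of layer $\ell$. Put $K=f_{\ell-1}(P)$, $E=\spn K$ and $E'=E\cap\ker\W_J$. Let $\W'$ consist of the other $h-j$ rows of $\W_\ell$. Given $\W_J$, draw $\x$ uniformly from the unit sphere of $E'$. Then $\W'$ is independent of $(\W_J,\x)$, and by rotation invariance $\x$ is uniform on the unit sphere of $E$.

Consider the children of $P$ whose set of vanishing neurons in layer $\ell$ is $J$. By Lemma \ref{lm:cells}(i) and (ii), their images under $f_{\ell-1}$ partition $K\cap E'$ up to a null set. By \eqref{eq:polar}, the regular ones contribute $\E_\x[\one_{\x\in K}Z]$ to $V_{k,j}(\ell)$. By Lemma \ref{lm:jac}, this has mean $\omega(K)\,\Prob(\Bin(h-j)\ge q)$. Summing over $P$ and $J$ proves \eqref{eq:chainA}.

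For \eqref{eq:chainB}, put $\uu=\uu_{\ell-1}$ and $\lambda=k/(30\sqrt h)$. Since $\lambda t\le2\lambda^2+t^2/8$,
\[
k\xi_\ell\le\lambda\bigl(\|\phi(\W'\uu)\|-\mu\bigr)+\lambda\|\W_J\uu\|
\le\lambda\bigl(\|\phi(\W'\uu)\|-\mu\bigr)+2\lambda^2+\|\W_J\uu\|^2/8.
\]
Every unit vector of $K$ is within $1/40$ of $\uu$, so we can integrate over $\W'$ using \eqref{eq:jac}. Lemma \ref{lm:rows} in appendix \ref{app:rows} gives $\E[e^{\|\W_J\uu\|^2/8}\mid\x]\le2^j$. The weighted contribution of $(P,J)$ therefore has mean at most
\[
2^j\omega(K)\exp\Bigl(-\frac{\lambda k}{3\sqrt h}+5\lambda^2+\frac{k^2}{400h}\Bigr)
=2^j\omega(K)\exp\Bigl(\frac{k^2}{h}\Bigl(-\frac1{180}+\frac1{400}\Bigr)\Bigr).
\]
This is at most $2^j\omega(K)e^{-k^2/(400h)}$, and we sum over $P$ and $J$.
\end{proof}

The first half of the chain rule already gives an explicit bound.

\begin{proposition}[Logarithmic expansion]\label{prop:log}
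Let $q=2r$ and $p'=\Prob(\Bin(h-r+1)<2r)$. For $0\le k\le r-1$,
\begin{equation}\label{eq:mean}
(1-p')^L\binom{hL}{r-1-k}\le\E V_k(L)\le\binom{hL}{r-1-k}.
\end{equation}
Moreover, $\Prob(f_L\text{ is not injective})\le2Lp'\binom{hL}{r-1}$.
\end{proposition}

\begin{proof}
Induction with \eqref{eq:chainA} and Vandermonde's identity gives \eqref{eq:mean}. If $f_L$ is not injective, there is a first depth $\ell\le L$ with an irregular cell. By Lemma \ref{lm:cells}(iii) there is then an irregular ray of depth $\ell$, and its parent is regular. Take $k=0$ in the preceding proof. A pair $(P,J)$ produces $2\omega(K)$ rays on average. On each of them the other $h-j$ neurons have independent fair signs. The mean number of irregular rays with regular parents is therefore at most
\[
2p'\sum_j\binom hj\E V_j(\ell-1)\le2p'\binom{h\ell}{r-1}.
\]
Sum over $\ell\le L$.
\end{proof}

For $h=\alpha r$, the usual binomial estimates bound the failure probability by
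\[
2L\Bigl[e\alpha L\,\bigl(e(\alpha-1)/2\bigr)^2\,2^{1-\alpha}\Bigr]^r.
\]
For $\alpha=40$ and $L\le10^6$ this is at most $2Le^{-r/2}$. For large fixed $L$, an expansion of $\log_2L+O(\log\log L)$ makes it tend to zero as $r\to\infty$.

\subsection{Diameter of the range}

To apply \eqref{eq:chainB} we need collapsed layers. It is well known that wide random ReLU layers draw a fixed pair of directions together \cite{cho,daniely}. A net makes this uniform over a union of subspaces.

\begin{lemma}[Few cells imply collapse]\label{lm:collapse}
There are absolute constants $T\in\mathbb N$ and $c_0>0$ with the following property. Let $r\le c_0h$, and let $\mathcal Y$ be a fixed union of at most $e^{c_0h}$ subspaces of dimension at most $r$ in $\R^r$ or $\R^h$. Apply $T$ independent Gaussian ReLU layers of width $h$. With probability at least $1-e^{-c_0h}$, every nonzero point of $\mathcal Y$ activates at least $h/4$ neurons in each layer, and the output directions of any two such points are within $1/40$ of each other.
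\end{lemma}

\begin{proof}
Rescale each layer to $\Phi(\y)=\sqrt{2/h}\,\phi(\W\y)$. For unit vectors with inner product $\rho$, the mean of $\langle\Phi(\y),\Phi(\y')\rangle$ is the arc-cosine kernel \cite{cho}
\[
\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.
\]
We have $\kappa(1)=1$ and $\kappa'(\rho)=1-\arccos(\rho)/\pi$. So $\kappa$ is increasing and $1$-Lipschitz, and $\kappa(\rho)>\rho$ for $\rho<1$. Put $\varepsilon=10^{-5}$ and choose $T$ so that the $T$-th iterate of $\kappa$ at $-1$ is at least $1-\varepsilon$.

Fix nonzero $\y,\y'$. By the inequalities of Bernstein and Hoeffding, there are absolute constants $C_1,c_1>0$ such that one layer has the following properties, except with probability $C_1e^{-c_1h}$:
\begin{itemize}
\item both norms change by a factor in $[1/2,2]$;
\item the cosine $\rho$ of the angle between the vectors moves to within $\varepsilon/T$ of $\kappa(\rho)$;
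\item at least $h/3$ entries of $\W\y$ exceed $\|\y\|/4$, and likewise for $\y'$.
\end{itemize}
The last property uses $\Prob(\mathcal N(0,1)>1/4)>0.4$. Applying this to each layer in turn, the final cosine is at least $1-2\varepsilon$. The final directions are then within $2\sqrt\varepsilon<0.007$.

Take a $\delta$-net of the unit vectors of $\mathcal Y$, with $\delta=10^{-T-3}$ and at most $e^{c_0h}(3/\delta)^r$ points. Require the properties above for all pairs of net points, and $\|\W\|_2\le3\sqrt h$ for all layers. The failure probability is at most
\[
TC_1e^{2c_0h}(3/\delta)^{2r}e^{-c_1h}+Te^{-h/2}.
\]
Since $2\le r\le c_0h$, this is at most $e^{-c_0h}$ if $c_0$ is small enough.

Each $\Phi$ is now $5$-Lipschitz. After $t\le T$ layers, the image $\mathbf z_t$ of a unit vector of $\mathcal Y$ and the image $\y_t$ of its net point satisfy
\[
\|\mathbf z_t-\y_t\|\le5^t\delta\le10^{-3}\|\y_t\|.
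\]
Their directions differ by at most $0.002$, so all output directions are within $0.011<1/40$ of each other. Finally, for the next matrix $\W$ we have $\|\W(\mathbf z_t-\y_t)\|^2\le9\cdot10^{-6}h\|\y_t\|^2$. Hence at most $144\cdot10^{-6}h<h/12$ entries change by $\|\y_t\|/4$ or more, and at least $h/4$ entries of $\W\mathbf z_t$ are positive.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Injectivity at constant expansion]\label{thm:main}
There are absolute constants $C,c,c'>0$ such that the following holds for all $r\ge2$, $h\ge Cr$ and $L\ge1$. For every $0\le v\le ch/\log r$, with probability at least $1-re^{-v}-e^{-ch}-Lp_{2r}$, the network $f_L$ is injective on $\R^r$ and
\begin{equation}\label{eq:regions}
N_L\le N_*:=\Bigl(\frac{800\,h}{r}\Bigr)^{2(r-1)}(e^2r)^{v}.
\end{equation}
Moreover,
\begin{equation}\label{eq:twosided}
1-e^{-c'h/\log r}-Lp_{2r}\ \le\ \Prob(f_L\text{ is injective})\ \le\ (1-p_r)^L .
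\end{equation}
\end{theorem}

We have $p_{2r}\le2^{-h}(eh/2r)^{2r}$ and $p_r\ge2^{-h}(h/r)^{r-1}$. So injectivity is lost at depth $2^{h-\Theta(r\log(h/r))}$. Up to the term $e^{-c'h/\log r}$, the lower bound in \eqref{eq:twosided} is the union bound one would write for the active neurons of a \emph{single} input. The order of the width is optimal, since the first layer alone needs $h\ge2r$ \cite{puthawala}.

\subsection{Detailed proof of Theorem \ref{thm:main}}

Let $T,c_0$ be as in Lemma \ref{lm:collapse}, and put $d=r-1$. Taking $C$ large and $c$ small ensures that
\[
r\le c_0h,\qquad (T+1)r\le2400h,\qquad N_*\le e^{c_0h},
\]
and that $h$ exceeds any given absolute constant. We use the threshold $q=h/4$ until stated otherwise.

\paragraph{The recursion.} Put $S_\ell=\sum_{T<t\le\ell}\xi_t$, so that $S_\ell=0$ for $\ell\le T$, and define
\[
b(\ell)=\min_{1\le i\le d}\Bigl(\frac{i\,(\ell-T)_+}{1800h}+\frac vi\Bigr).
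\]
By \eqref{eq:conc}, $\E[e^{-i\xi_\ell}\mid\F_{\ell-1}]\le e^{i^2/(1800h)}$. Hence $\exp(-iS_\ell-i^2(\ell-T)_+/(1800h))$ is a nonnegative supermartingale starting at $1$. It ever exceeds $e^v$ with probability at most $e^{-v}$. A union bound over $i$ gives
\begin{equation}\label{eq:envelope}
\Prob\bigl(-S_\ell\le b(\ell)\text{ for all }\ell\ge0\bigr)\ge1-de^{-v}.
\end{equation}

Let $\Acal_\ell\in\F_\ell$ be the event that $-S_t\le b(t)$ for all $t\le\ell$ and that every layer $t$ with $T\le t\le\ell$ is collapsed. Let $\Acal_{-1}$ be the sure event, and set
\[
m_k(\ell)=\E\bigl[\one_{\Acal_{\ell-1}}e^{kS_\ell}V_k(\ell)\bigr].
\]
We use \eqref{eq:chainA} for $\ell\le T$ and \eqref{eq:chainB} for $\ell>T$. On $\Acal_{\ell-1}\subseteq\Acal_{\ell-2}$ we have $e^{kS_{\ell-1}}\le e^{jb(\ell-1)}e^{(k+j)S_{\ell-1}}$. In both cases, therefore,
\begin{equation}\label{eq:rec}
\E\bigl[\one_{\Acal_{\ell-1}}e^{kS_\ell}V_{k,j}(\ell)\bigr]\le\exp\Bigl(-\frac{k^2\one_{\ell>T}}{400h}\Bigr)\frac{(2he^{b(\ell-1)})^j}{j!}\;m_{k+j}(\ell-1).
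\end{equation}
Summing over $j$ gives a recursion for $m_k(\ell)$, starting from $m_k(0)=\one_{k=d}$.

\paragraph{A closed form.} A term of the unrolled recursion is a descent of the index $k$ from $d$ to $0$. Record it as $\mathbf t=(t_1\ge\dots\ge t_d\ge1)$, where $t_i$ is the layer at which the index falls below $i$. Let $j_t=\#\{i:t_i=t\}$. The index after layer $t$ is $k_t=\#\{i:t_i>t\}$. With $s_i=(t_i-1-T)_+$ we have $\sum_{t>T}k_t^2=\sum_i(2i-1)s_i$. So \eqref{eq:rec} assigns to $\mathbf t$ the weight
\[
w(\mathbf t)=\frac{(2h)^d}{\prod_tj_t!}\prod_{i=1}^d\exp\Bigl(b(t_i-1)-\frac{(2i-1)s_i}{400h}\Bigr).
\]
We have $b(t_i-1)\le is_i/(1800h)+v/i$, so the $i$-th exponent is at most $v/i-is_i/(600h)$. Since $\sum_{i\le d}1/i\le\log(er)$,
\begin{equation}\label{eq:weight}
e^{s_1/(1200h)}\,w(\mathbf t)\le(er)^v\,\frac{(2h)^d}{\prod_tj_t!}\,\exp\Bigl(-\sum_{i=1}^d\frac{is_i}{1200h}\Bigr).
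\end{equation}

The real vectors $\tau_1\ge\dots\ge\tau_d>0$ with $\lceil\tau_i\rceil=t_i$ for all $i$ form a set of volume $1/\prod_tj_t!$, on which $s_i\ge\tau_i-1-T$. Changing variables to the gaps $\tau_k-\tau_{k+1}$, with $\tau_{d+1}=0$, gives
\[
\int_{\tau_1\ge\dots\ge\tau_d>0}\exp\Bigl(-\sum_i\frac{i\tau_i}{1200h}\Bigr)\,d\tau=\prod_{k=1}^d\frac{2400h}{k(k+1)}\le\Bigl(\frac{2400e^2h}{r^2}\Bigr)^d,
\]
where we used $d!\ge(r/e)^d$. The shift by $T+1$ costs a factor $\exp((T+1)dr/(2400h))\le e^d$. Summing \eqref{eq:weight} over all descents, with no restriction on the depth,
\begin{equation}\label{eq:M}
\sum_{\mathbf t}e^{s_1/(1200h)}\,w(\mathbf t)\le M:=(er)^v\Bigl(\frac{4800e^3h^2}{r^2}\Bigr)^d .
\end{equation}

We draw two consequences. First, consider the total solid angle of newly created rays,
\[
\Xi=\sum_{\ell\ge1}\one_{\Acal_{\ell-1}}\sum_{j\ge1}V_{0,j}(\ell).
\]
The mean of its $\ell$-th term is at most the total weight of the descents with $t_1=\ell$. Hence $\E\Xi\le M$, and
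\begin{equation}\label{eq:Xi}
\Prob(\Xi\le e^vM)\ge1-e^{-v}.
\end{equation}
Since $V_0(0)=0$ and $V_{0,0}(t)\le V_0(t-1)$, we have $V_0(\ell)\le\Xi$ on $\Acal_{\ell-1}$.

Second, $\E[\one_{\Acal_\ell}V_1(\ell)]\le e^{b(\ell)}m_1(\ell)$, which is at most the total weight of the descents with $t_1=\ell+1$. For $\ell\ge T$, \eqref{eq:M} therefore gives
\begin{equation}\label{eq:V1}
\E\bigl[\one_{\Acal_\ell}V_1(\ell)\bigr]\le Me^{-(\ell-T)/(1200h)}.
\end{equation}

\paragraph{The first $h^3$ layers.} Put $L_0=h^3$. For each $0\le\ell<L_0$, condition on $\F_\ell$. If $N_\ell\le N_*$, apply Lemma \ref{lm:collapse} to the subspaces covering the range of $f_\ell$ and to layers $\ell+1,\dots,\ell+T$. With probability at least $1-L_0e^{-c_0h}-re^{-v}$, none of these applications fails and the events in \eqref{eq:envelope} and \eqref{eq:Xi} both hold.

Assume this. We show by induction on $\ell\le L_0$ that all cells of depth $\ell$ are regular, that $\Acal_\ell$ holds, and that $N_\ell\le N_*$. This is clear for $\ell=0$. Suppose it holds at all depths below $\ell$. Then $f_{\ell-1}$ maps nonzero inputs to nonzero points, and the application at depth $\ell-1$ shows that all cells of depth $\ell$ are regular. If $\ell\ge T$, the application at depth $\ell-T$ shows that layer $\ell$ is collapsed. Thus $\Acal_\ell$ holds. Finally, by \eqref{eq:NV},
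\[
N_\ell\le2\cdot3^d\,\Xi\le6^de^vM\le N_*,
\]
because $6\cdot4800e^3<800^2$. This completes the induction.

Let $\Bcal_{L_0}\in\F_{L_0}$ be the event that the three statements hold at depth $L_0$. We have shown that
\begin{equation}\label{eq:phase1}
\Prob(\Bcal_{L_0})\ge1-h^3e^{-c_0h}-re^{-v}.
\end{equation}

\paragraph{The remaining layers.} From now on let $q=2r$. On $\Bcal_{L_0}$ this does not change $V_1(L_0)$. For $\ell>L_0$, let $\Bcal_\ell$ be the event that $\Bcal_{\ell-1}$ holds, that no neuron of layer $\ell$ vanishes at a nonzero input, and that $\W_\ell\uu_{\ell-1}$ has at least $2r$ positive entries. The set $\R^r\setminus\{0\}$ is connected. So on $\Bcal_\ell$ each neuron of layer $\ell$ has the same sign at all nonzero inputs. The cells are then those of depth $L_0$, and they are all regular. In particular $V_1(\ell)=V_{1,0}(\ell)$ on $\Bcal_\ell$. By \eqref{eq:chainA} and \eqref{eq:V1},
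\begin{equation}\label{eq:frozen}
\E[\one_{\Bcal_\ell}V_1(\ell)]\le\E[\one_{\Bcal_{\ell-1}}V_1(\ell-1)]\le\dots\le\zeta:=e^{c_0h}\,e^{-(h^3-T)/(1200h)}.
\end{equation}

Suppose that $\Bcal_{\ell-1}$ holds and that the pre-activation $g$ of a neuron of layer $\ell$ has a nonzero root. Take a cell $Q$ of depth $\ell-1$, of least dimension, that contains a root. If $\dim Q\ge3$, then $Q\cap\{g=0\}$ is a relatively open cone of dimension at least $2$ whose closure contains no line. It has a nonzero relative boundary point, which is a root in $\overline Q\setminus Q$. By Lemma \ref{lm:cells}(iii) this contradicts the choice of $Q$. Hence $\dim Q\le2$.

A Gaussian functional vanishes on a given half-line with probability zero. It has a nonzero root in a given planar cone $K$ with probability at most $2\omega(K)$. The conditional probability that some neuron of layer $\ell$ has a nonzero root is thus at most $2hV_1(\ell-1)$. With \eqref{eq:frozen},
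\begin{equation}\label{eq:phase2}
\Prob(\Bcal_{\ell-1}\setminus\Bcal_\ell)\le p_{2r}+2h\zeta.
\end{equation}

\paragraph{Assembling the bounds.} Since $p_{2r}\ge2^{-h}$, the lower bounds on the probability are trivial unless $L\le2^h$. In that case $2hL\zeta\le e^{-h}$ for $h$ large enough. By \eqref{eq:phase1} and \eqref{eq:phase2}, the event $\Bcal_{\max(L,L_0)}$ has probability at least
\[
1-re^{-v}-h^3e^{-c_0h}-e^{-h}-Lp_{2r}\ \ge\ 1-re^{-v}-e^{-ch}-Lp_{2r}.
\]
On this event $N_L\le N_*$ and all cells of depth $L$ are regular, so $f_L$ is injective by Lemma \ref{lm:cells}(iv). Taking $v=ch/\log r$ and using $\log^2r\le r\le h/C$ gives the lower bound in \eqref{eq:twosided}.

For the upper bound, follow the input $\mathbf e_1$. As long as its image is nonzero, the number of neurons it activates in the next layer is conditionally $\Bin(h)$. It therefore activates at least $r$ neurons in all $L$ layers with probability $(1-p_r)^L$. Otherwise, let $\ell$ be the first layer with fewer. Almost surely no neuron of the first $\ell$ layers vanishes at $\mathbf e_1$. Near $\mathbf e_1$ the map $f_\ell$ then equals $\D_\ell\W_\ell\cdots\D_1\W_1$, whose rank is at most that of $\D_\ell$ and hence less than $r$. So neither $f_\ell$ nor $f_L$ is injective. \qed

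\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with existing bounds.} Table \ref{tab:compare} lists the expansions that suffice for injectivity, together with the associated region counts.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Source & Sufficient expansion & Number of regions\\
\hline\hline
Theorem \ref{thm:main} & $O(1)$ & $(h/r)^{O(r)}$, typically\\ \hline
Proposition \ref{prop:log} & $\log_2L+O(\log\log L)$ & about $2\binom{hL}{r-1}$ rays, on average\\ \hline
Hanin and Rolnick \cite{hanin} & not considered & $(ChL/r)^r$, on average\\ \hline
Paleka \cite{paleka} & $O(L\log L)$ & $(eh/r)^{rL}$, worst case\\ \hline
Layer by layer \cite{puthawala,maillard} & $e^{O(L)}$ & not used\\ \hline
\end{tabular}
\caption{Bounds for random ReLU networks with input dimension $r$, width $h$ and depth $L$. Hanin and Rolnick count regions in a unit cube for networks with random biases. In the last row the widths increase from layer to layer, and the entry refers to the last layer.}
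\label{tab:compare}
\end{table}

In the worst case count the depth appears in the exponent. In the mean it appears in the base, and in \eqref{eq:regions} it does not appear. By \eqref{eq:mean}, the mean reaches the size $(h/r)^{2(r-1)}$ at depth about $h/r$. Theorem \ref{thm:main} shows that its growth at much larger depths comes from rare networks.

\paragraph{The range has depth-independent Gaussian complexity.} Let $\mathcal S$ be the set of directions of the nonzero differences $f_L(\x)-f_L(\x')$. It lies in at most $N_L^2$ subspaces of dimension at most $2r$. By \eqref{eq:conc},
\[
\E_\gamma\sup_{\mathbf z\in\mathcal S}\langle\gamma,\mathbf z\rangle\le\sqrt{2r}+2\sqrt{\log N_L}.
\]
Take $v=r\log(h/r)/\log r$, which is allowed when $C$ is large. On the event of Theorem \ref{thm:main}, we get $N_L\le(h/r)^{O(r)}$, and the right side is $O(\sqrt{r\log(h/r)})$. A suitably scaled Gaussian matrix with $n\ge C_2r$ rows preserves all norms in a fixed $2r$-dimensional subspace within a factor of two, except with probability $e^{-c_2n}$, for absolute constants $C_2,c_2$ \cite{vershynin}. So $O(r\log(h/r))$ measurements preserve all distances between outputs within that factor. For arbitrary weights, Bora et al.\ \cite{bora} use $O(rL\log h)$ measurements. For random generators the factor $L$ can be dropped.

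\paragraph{Collapse above a low rank layer.} Let $\mathbf B$ be a fixed matrix of rank $r$, and place Gaussian ReLU layers of width $h\ge Cr$ on top of it. Theorem \ref{thm:main} applies to the range of $\mathbf B$. With the stated probability, two inputs have the same output exactly when $\mathbf B$ already identifies them. This holds although the upper layers squeeze all inputs into a narrow cone. In fact the proof depends on this collapse, because it makes all inputs behave like one.

\section{Conclusion}\label{sec:conclusion}

A constant expansion makes a Gaussian ReLU network injective at all depths up to $2^{h-\Theta(r\log(h/r))}$. As in the low rank bounds of \cite{pinto}, the bottleneck dimension is not paid again at every layer. Here it limits the number of disturbances in a chain rule for solid angles, and the decay of the direct term makes their sum converge.

\paragraph{Limitations.} The constant $C$ inherited from Lemma \ref{lm:collapse} is very large, so Proposition \ref{prop:log} is the better bound at practical depths. We do not determine the best constant, nor the position of the critical depth between $1/p_{2r}$ and $1/p_r$. We treat equal widths, Gaussian weights and zero biases. The theorem concerns exact injectivity and gives no bound on the stability of the inverse.

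\begin{thebibliography}{99}

\bibitem{bora} A. Bora, A. Jalal, E. Price and A. G. Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.

\bibitem{bruna} J. Bruna, A. Szlam and Y. LeCun. Signal recovery from pooling representations. \emph{ICML}, 2014.

\bibitem{puthawala} M. Puthawala, K. Kothari, M. Lassas, I. Dokmani\'c and M. de Hoop. Globally injective ReLU networks. \emph{Journal of Machine Learning Research} 23, 2022.

\bibitem{maillard} A. Maillard, A. S. Bandeira, D. Belius, I. Dokmani\'c and S. Nakajima. Injectivity of ReLU networks: perspectives from statistical physics. arXiv:2302.14112, 2023.

\bibitem{paleka} D. Paleka. \emph{Injectivity of ReLU neural networks at initialization}. Master's thesis, ETH Z\"urich, 2021.

\bibitem{joshi} B. Joshi, X. Li, Y. Plan and \"O. Y{\i}lmaz. PLUGIn: a simple algorithm for inverting generative models with recovery guarantees. \emph{NeurIPS}, 2021.

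\bibitem{cocola} J. Cocola. Signal recovery with non-expansive generative network priors. \emph{NeurIPS}, 2022.

\bibitem{stojnic} M. Stojnic. Deep ReLU networks -- injectivity capacity upper bounds. arXiv preprint, 2024.

\bibitem{pinto} A. Pinto, A. Rangamani and T. Poggio. On generalization bounds for neural networks with low rank layers. arXiv:2411.13733, 2024.

\bibitem{maurer} A. Maurer. A chain rule for the expected suprema of Gaussian processes. \emph{Theoretical Computer Science} 650, 2016.

\bibitem{hanin} B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. \emph{NeurIPS}, 2019.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{newman} C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. \emph{Communications in Mathematical Physics} 103, 1986.

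\bibitem{hjr} B. Hanin, R. Jeong and D. Rolnick. Deep ReLU networks preserve expected length. \emph{ICLR}, 2022.

\bibitem{schechtman} G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Advances in Mathematics} 200, 2006.

\bibitem{cho} Y. Cho and L. K. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.

\bibitem{daniely} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.

\end{thebibliography}

\appendix

\section{Cells in general position}\label{app:cells}

\begin{proof}[Proof of Lemma \ref{lm:cells}]
Given $\F_{\ell-1}$, consider the finitely many subspaces $\A_P(\spn P)$, for cells $P$ of depth $\ell-1$, together with their pairwise sums. Almost surely, any $n$ rows of $\W_\ell$ have rank $\min(n,\dim E)$ on each such subspace $E$. We assume this for all $\ell$.

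(i) Let $P$ be the parent of $Q$. By induction $\A_P$ is injective on $\spn P$. At least $r$ rows of $\W_\ell$ are active on $Q$, and together they are injective on $\A_P(\spn P)$.

(ii) The cell $Q$ is cut out of $P\cap\ker(\W_J\A_P)$ by strict linear inequalities, so it is open in $\spn P\cap\ker(\W_J\A_P)$. This subspace is nonzero. By (i) and general position its dimension is $\dim P-|J|$. By induction, $\dim Q$ equals $r$ minus the number of zeros in the pattern of $Q$.

(iii) No coordinate of $\W_1\x$ takes both signs on $\overline Q$, and $\W_1$ is injective. So $\overline Q$ contains no line. By continuity, the pattern of a nonzero point of $\overline Q\setminus Q$ arises from that of $Q$ by replacing at least one sign by zero. Its cell has smaller dimension, by the formula just proved. Such a point exists whenever $\dim Q\ge2$, since $\spn Q\setminus\{0\}$ is then connected. Repeating this step leads to a ray. The pattern of a ray has $r-1$ zeros, so at most $3^{r-1}$ cells lead to the same ray.

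(iv) By induction $f_{\ell-1}$ is injective. Suppose that $\phi(\W_\ell\y)=\phi(\W_\ell\y')$ for two distinct points of its range. One of them is nonzero, so their common active set $I$ has at least $2r$ elements. The rows in $I$ annihilate $\y-\y'$. This vector lies in one of the pairwise sums above, which has dimension at most $2r$. This contradicts general position.
\end{proof}

\section{The rows that vanish on a cell}\label{app:rows}

\begin{lemma}[Conditional moment of the vanishing rows]\label{lm:rows}
Let $E$ be a subspace of dimension $k+j+1$, and let $\W_J$ be a standard Gaussian matrix with $j$ rows. Given $\W_J$, let $\x$ be uniform on the unit sphere of $E\cap\ker\W_J$. For every fixed unit vector $\uu$,
\[
\E\bigl[e^{\|\W_J\uu\|^2/8}\mid\x\bigr]\le2^j.
\]
\end{lemma}

\begin{proof}
Assume $j\ge1$. The restriction of $\W_J$ to $E^\perp$ is independent of $\x$ and of the restriction to $E$. The latter has the form $\mathbf G^{1/2}\mathbf O^\top$. Here $\mathbf G$ is a $j\times j$ Wishart matrix with $k+j+1$ degrees of freedom, and $\mathbf O$ is an independent uniform orthonormal $j$-frame in $E$. The pair $(\mathbf O,\x)$ is a uniform $(j+1)$-frame independent of $\mathbf G$. Given $\x$, the frame $\mathbf O$ is therefore uniform in $E\cap\x^\perp$, and the law of $\mathbf G$ is unchanged.

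Let $\nu$ be the law of a matrix whose $j$ rows are independent standard Gaussian vectors in $\x^\perp$. It has the same description, with $k+j$ degrees of freedom. The ratio of the two Wishart densities is proportional to $\sqrt{\det\mathbf G}$. So the conditional law of $\W_J$ has density $\psi=\sqrt{\det\mathbf G}/\E_\nu\sqrt{\det\mathbf G}$ with respect to $\nu$.

Under $\nu$, the variable $\sqrt{\det\mathbf G}$ is a product of independent variables $\chi_{k+1},\dots,\chi_{k+j}$. By \eqref{eq:chi},
\[
\E_\nu\psi^2=\prod_{i=1}^j\frac{k+i}{a_{k+i}^2}\le2^j.
\]
Under $\nu$, the entries of $\W_J\uu$ are independent centered Gaussians of variance at most one, so $\E_\nu e^{\|\W_J\uu\|^2/4}\le2^{j/2}$. Cauchy--Schwarz bounds the conditional expectation by $2^{3j/4}\le2^j$.
\end{proof}

\end{document}
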